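# Tensor Completion with Tight Bounds on the Price of Consensus Ordering for Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus ordering requires a recommender system to respect any preference on which all raters agree. Nguyen and Uhlmann proposed it as an admissibility criterion for every such system. We determine what it costs in accuracy. We characterize all admissible unit-consistent completion rules for tensors of any order, and we give a polynomial-time projection that makes any blackbox system admissible. Our main theorem states that, for n products and m raters, the worst-case mean squared error forced by admissibility equals, up to absolute constants, the largest density of a Ruzsa–Szemerédi graph with m+1 induced matchings. The projection attains this bound. It follows that o(n) raters suffice for a vanishing price, while polylogarithmically many do not. For r-dimensional tastes, which r+1 raters suffice to learn exactly, the worst-case root mean squared price on large catalogs is of order $m^{-2/(r-1)}$. In the Gaussian latent factor model we locate two sharp thresholds, at $e^{r/2}$ raters and at $(\log m)^{r/2}$ products. With subexponentially many raters and a catalog above the second threshold, no admissible system asymptotically outperforms the non-personalized average.

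## 1 INTRODUCTION

An axiom for matrix or tensor completion removes some answers from consideration, and the correct answer may be among them. Nguyen and Uhlmann [1] base a theory of **recommender systems (RS)** on two axioms. *Unit consistency* says that rescaling the ratings of a user or product rescales the predictions accordingly. *Consensus ordering* says that if two products have the same raters, and all of them prefer the first, then the predictions for everyone else must prefer it too. They call a system *admissible* if it obeys the second axiom. They show that their canonical-scaling method, which we call the **UC method**, obeys both, and they suggest imposing such constraints on arbitrary blackbox systems.

This proposal depends on how accurate an admissible system can be. The UC method fills in a rank-one array, so it orders unrated products identically for all users. It has been unclear whether this is a feature of the method or a consequence of the axioms. A sequel gives a second admissible method and anticipates that all admissible systems will perform similarly and near-optimally [2]. Another imposes unit consistency, but not consensus ordering, on blackboxes [3]. Related work studies which collaborative filters satisfy social-choice axioms [4], and when learned reward models respect unanimity [5, 6]. We know of no earlier bound on the accuracy that consensus ordering forfeits.

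Our first contribution is structural. A unit-consistent rule is admissible exactly when its output lies in an explicit polyhedron. One projection per tensor mode moves any prediction into that polyhedron.

Our second and main contribution determines the price of admissibility, within a factor of 100, for all numbers of products and raters. The answer is the Ruzsa–Szemerédi function of extremal graph theory [7, 9]. Requiring unit consistency as well changes the worst-case price by at most a constant factor.

Our third contribution concerns latent factor models. We find the worst-case rate in each taste dimension $r\ge5$ and the exact limiting price in the Gaussian model. There is a regime in which the UC method is asymptotically the most accurate admissible system, and in that regime admissibility prevents personalization altogether.

Several tools are borrowed. Matchings of violated pairs are a standard measure of distance to monotone or Lipschitz functions [8, 10]. Fischer et al. [8] used Ruzsa–Szemerédi graphs to construct hard instances for monotonicity testing, and our lower bound is in that spirit. We also use leave-one-out averaging [11], McShane's extension formula [12], and Dudley's method for approximating convex bodies [13]. The value $e^{r/2}$ is a familiar threshold for Gaussian polytopes [14]. We show that it binds every admissible rule, linear or not, once the catalog is large enough.

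Section 2 explains the problem informally. Section 3 gives the framework and the main theorem, and Section 4 treats latent factor models. Section 5 considers rankings, feedback, and running time. The remaining proofs are in the appendices.

## 2 RECOMMENDER SYSTEMS

Suppose a panel of m users has rated n films, and Carol arrives from the same population. For a fixed pair of films, the probability that the whole panel prefers the first while she prefers the second is at most 1/(m+1). One might therefore expect admissibility to cost O(1/m).

This reasoning fails because a prediction must respect all unanimous verdicts at once. If Carol disagrees with the panel on n/2 disjoint pairs, the system may have to misjudge every film, although those pairs are a tiny fraction of all pairs.

For example, let the films be the subsets S of t features. A user of type u gives S one point if it contains u, and subtracts |S|/(10t). For $u\notin S$, every type except u prefers S to $S\cup\{u\}$. If Carol has type u and the panel has no such member, an admissible system must order all these pairs against her wishes. This holds even if the system knows her tastes perfectly.

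The example defeats panels of about log n users. Each type has its own large matching of films, on which all other types vote against it. We show that the price of admissibility is determined by how many such matchings fit into one catalog.

## 3 ADMISSIBLE COMPLETION FRAMEWORK

### 3.1 Definitions

We work with logarithms of ratings, so a change of units adds a constant to a slice. The results apply equally to the shift-consistent systems of [2] on raw ratings. Our notation is as follows.

1. $x$ is a real d-dimensional tensor, known on a fixed set of positions. Every slice contains a known entry.
2. When mode k is singled out, a position is written $(\beta,j)$, where j is its index in that mode.
3. Indices j and l of mode k are *twins* if their slices have the same known positions. Over a twin class C, each *fiber* $(x(\beta,j))_{j\in C}$ is entirely known or entirely absent.
4. The *margin* of twins is $\Delta_k(j,l)=\max_\beta\,(x(\beta,j)-x(\beta,l))$, over the known β.
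5. $\|\cdot\|$ is the root mean square of an array's entries, and dist is the corresponding distance. Latent vectors carry the Euclidean norm $|\cdot|$.

*Definition 3.1 (after [1]).* A *rule* maps the known entries to predictions y for the absent entries. It is *unit-consistent* if adding c to the known entries of a slice adds c to the predictions in that slice and changes no others. It is *admissible* if, for all twins in every mode, $\Delta_k(j,l)<0$ implies $y(\beta,j)<y(\beta,l)$ for every absent β.

*Definition 3.2 (Consensus envelope).* For a twin class C of mode k, let
$$K_C=\{v\in\mathbb R^C:\ v_j-v_l\le\Delta_k(j,l)\ \text{ for all } j,l\in C\}.$$
The *consensus envelope* is the set of predictions y all of whose fibers, in all modes, lie in the corresponding $K_C$.

### 3.2 Projection Algorithm

Let $\Pi_k$ replace each absent mode-k fiber by its nearest point in $K_C$.

---

**ALGORITHM 1:** Consensus projection Π

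**Input:** known entries x and a blackbox prediction y.

- **Step 1: Margins.** Find the twin classes and margins of every mode.
- **Step 2: Projection.** For $k=1,\dots,d$, set $y\leftarrow\Pi_k y$.

**return** y.

---

THEOREM 3.3 (STRUCTURE).

*(a) A rule whose output always lies in the consensus envelope is admissible. For unit-consistent rules the converse also holds.*

*(b) Π maps every y into the envelope and fixes every point of it. Applying Π after a unit-consistent rule gives a unit-consistent rule.*

*(c) If z denotes the true values of the absent entries, then*
$$\|\Pi y-z\|\le\|y-z\|+\sum_{k=1}^d\|\Pi_kz-z\|.$$

The proof is in Appendix A. It remains to understand the distance from a true fiber to its set $K_C$.

### 3.3 The Price of Admissibility

For known fibers $x_1,\dots,x_m\in\mathbb R^n$, which we call the *panel*, put
$$O=\{y:\ y(j)\le y(l)\text{ whenever }x_u(j)<x_u(l)\text{ for all }u\},$$
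$$K=\{y:\ y(j)-y(l)\le\max_u\,(x_u(j)-x_u(l))\text{ for all }j,l\}.$$
Then $K\subseteq O$. Admissible predictions lie in O, and admissible unit-consistent predictions lie in K.

*Definition 3.4 (Price).* A *population* is a distribution on $\mathbb R^n$. For a newcomer $x_0$ and a panel $x_1,\dots,x_m$ drawn independently from it, define
$$P_{\rm adm}=\mathbb E\,\mathrm{dist}(x_0,O)^2,\qquad P_{\rm uc}=\mathbb E\,\mathrm{dist}(x_0,K)^2 .$$

Every admissible rule has mean squared error at least $P_{\rm adm}$ on the newcomer, whatever it knows about her. Conversely, projection onto K adds at most $\sqrt{P_{\rm uc}}$ to the root mean squared error (RMSE) of any blackbox.

*Definition 3.5 (Ruzsa–Szemerédi density).* A matching in a graph is *induced* if no other edge joins two of its vertices. Consider bipartite graphs with n vertices on each side whose edges are partitioned into t induced matchings $M_1,\dots,M_t$, possibly empty. Let
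$$\rho(n,t)=\max\frac{|M_1|+\dots+|M_t|}{nt}.$$

THEOREM 3.6 (PRICE OF ADMISSIBILITY). *For all $n\ge2$ and $m\ge1$, with suprema over populations on $[0,1]^n$,*
$$\tfrac1{25}\,\rho(n,m+1)\ \le\ \sup P_{\rm adm}\ \le\ \sup P_{\rm uc}\ \le\ 4\rho(n,m+1).$$

PROOF. Put $t=m+1$. The middle inequality follows from $K\subseteq O$.

*Upper bound.* Take any $x_1,\dots,x_t\in[0,1]^n$, and let $K_u$ be the set K of the panel with u omitted. We prove the deterministic inequality
$$\frac1t\sum_{u=1}^t\mathrm{dist}(x_u,K_u)^2\le4\rho(n,t).\tag{1}$$
Taking expectations then gives the bound for any exchangeable users. Define
$$D_u(j,l)=\max_{v\ne u}\,(x_v(j)-x_v(l)),\qquad w_u(j,l)=\big(x_u(j)-x_u(l)-D_u(j,l)\big)_+.$$
Note that $D_u(j,j)=0$ and that $D_u$ satisfies the triangle inequality.

We first bound each distance by a matching. Let $N_u$ be a maximum-weight matching between two copies of $\{1,\dots,n\}$, with weights $w_u(j,l)^2$ and with zero-weight edges discarded. By Egerváry's duality theorem [15], there are $e_j,e'_l\ge0$ such that
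$$e_j^2+e_l'^2\ge w_u(j,l)^2\ \text{ for all }j,l,\qquad \sum_j(e_j^2+e_j'^2)=\sum_{(j,l)\in N_u}w_u(j,l)^2 .$$
Set
$$y(j)=\min_l\big(x_u(l)+e'_l+D_u(j,l)\big).$$
The triangle inequality gives $y\in K_u$, and the choice $l=j$ gives $y(j)\le x_u(j)+e'_j$. For every l,
$$x_u(l)+D_u(j,l)\ge x_u(j)-w_u(j,l)\ge x_u(j)-e_j-e'_l,$$
so $y(j)\ge x_u(j)-e_j$. Hence
$$n\,\mathrm{dist}(x_u,K_u)^2\le\sum_{(j,l)\in N_u}w_u(j,l)^2.\tag{2}$$

We next extract induced matchings. Choose one point $(s,s')$, common to all users, uniformly from the triangle
$$\{s<1,\quad s'>0,\quad s-s'>-1\},$$
whose area is 2. Let $M_u$ consist of the edges $(j,l)\in N_u$ with
$$x_u(j)>s,\qquad x_u(l)<s',\qquad s-s'>D_u(j,l).\tag{3}$$
For a given edge, (3) describes a right triangle with legs $w_u(j,l)$ inside the sampling triangle. The edge is therefore retained with probability $w_u(j,l)^2/4$.

Suppose $(j,l)\in M_v$, while j is a left endpoint and l a right endpoint of edges of $M_u$, with $u\ne v$. Then
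$$x_u(j)-x_u(l)>s-s'>D_v(j,l)\ge x_u(j)-x_u(l),$$
which is impossible. So the $M_u$ are edge-disjoint and induced in their union, and $\sum_u|M_u|\le nt\rho(n,t)$. Taking expectations over $(s,s')$ and applying (2) proves (1).

*Lower bound.* Take a graph attaining $\rho(n,t)$. Keep random sets of $\lfloor n/2\rfloor$ left and $\lceil n/2\rceil$ right vertices. Some choice retains at least 2/9 of the edges. The n remaining vertices are the products, and we write $M_u$ for the remaining matchings.

With $\epsilon=1/200$, give user type u the following ratings.

| | covered by $M_u$ | not covered by $M_u$ |
|---|---|---|
| left product | $1-\epsilon$ | $0$ |
| right product | $\epsilon$ | $1$ |

Let $(j,l)\in M_u$ and $v\ne u$. Since $M_v$ is induced, it does not cover both j and l. The table then gives $x_v(j)<x_v(l)$, whereas $x_u(j)-x_u(l)=1-2\epsilon$.

If the panel contains no user of type u, every $y\in O$ has $y(j)\le y(l)$. Its squared errors against $x_u$ on these two products sum to at least $(1-2\epsilon)^2/2$. The edges of $M_u$ are disjoint, so
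$$\mathrm{dist}(x_u,O)^2\ge\frac{(1-2\epsilon)^2|M_u|}{2n}.\tag{4}$$
Let the population be uniform on the t types. Whatever the newcomer's type, the panel misses it with probability $(1-1/t)^{t-1}\ge1/e$. Thus
$$P_{\rm adm}\ge\frac{(1-2\epsilon)^2}{9e}\,\rho(n,t)\ge\frac{\rho(n,t)}{25}.\qquad\square$$

Bounds on induced matchings now translate into bounds on recommendation accuracy, and conversely. We use three published results, all stated in [9].

- A graph on N vertices that is a union of at most N induced matchings has $o(N^2)$ edges [7].
- There are N-vertex graphs consisting of N/3 induced matchings, each of size $Ne^{-O(\sqrt{\log N})}$ [7].
- There are N-vertex graphs consisting of $N^{\Omega(1/\log\log N)}$ induced matchings, each of size $(1/6-o(1))N$ [8].

COROLLARY 3.7. *Let $P(n,m)$ be either supremum in Theorem 3.6. There are absolute constants $c,C>0$ such that:*

1. *$e^{-C\sqrt{\log n}}\min(1,n/m)\le P(n,m)\le4\min(1,n/m)$.*
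2. *For every fixed $\eta>0$, $P(n,m)\to0$ as $n\to\infty$ with $m\ge\eta n$.*
3. *For infinitely many n, $P(n,m)\ge c$ whenever $m\le n^{c/\log\log n}$.*

PROOF. Bipartite double covers preserve induced matchings. Dropping a smallest matching shows that $\rho(n,t)$ is nonincreasing in t. Adding an empty one shows that $t\rho(n,t)$ is nondecreasing. Also $\rho(n,t)\le\min(1,n/t)$. Now apply the three results above. □

### 3.4 General Patterns and Tensors

COROLLARY 3.8 (BLACKBOX GUARANTEE). *Let the complete tensor be random, with entries in [0,1]. For each absent position α and mode k, suppose that the fiber through α has length $n_k(\alpha)$ and forms an exchangeable family with $m_k(\alpha)\ge1$ known fibers over the same twin class. Then, for every blackbox prediction y,*
$$\mathrm{RMSE}(\Pi y)\le\mathrm{RMSE}(y)+2\sum_{k=1}^d\Big(\operatorname*{avg}_\alpha\ \rho\big(n_k(\alpha),m_k(\alpha)+1\big)\Big)^{1/2}.$$

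PROOF. Additional known fibers only enlarge $K_C$. Apply (1) to each absent fiber, and then use Theorem 3.3(c) and Minkowski's inequality. □

For a matrix whose law is invariant under permutations of rows and of columns, the hypothesis holds for every fixed pattern. In that case $m_k(\alpha)$ is the number of known entries in the mode-k slice through α.

## 4 APPLICATION TO LATENT FACTOR RECOMMENDER SYSTEMS

Consider a matrix with m panelists and one newcomer. Everyone rates a few *interview* products, and only the panel rates the n *catalog* products. This pattern has full support in the sense of [1]. Its consensus envelope is the set K of Section 3.3.

Suppose ratings follow the usual model
$$x_u(j)=g_u+q_j+\langle a_u,v_j\rangle,\qquad a_u,v_j\in\mathbb R^r,\tag{5}$$
where $g_u$ and $q_j$ are user and product offsets.

Without admissibility, generic data require only r+1 panelists and r+1 interview products. Find a constant c and weights $\lambda_u$ summing to 1 such that $x_0=c+\sum_u\lambda_ux_u$ on the interview products. The same identity then holds on the catalog. With the weights chosen by minimum-norm least squares, this rule is unit-consistent. Following it by Algorithm 1 therefore attains $P_{\rm uc}$ exactly.

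### 4.1 Worst-Case Rate

A population has *taste dimension at most r* if all its members have the form $q+g\mathbf 1+\xi$. Here q is a fixed vector, g is any scalar, and ξ lies in a fixed r-dimensional subspace with $\|\xi\|\le1$.

THEOREM 4.1 (RATE). *Let $r\ge5$ and $m\ge1$. Every population of taste dimension at most r satisfies*
$$\sqrt{P_{\rm uc}}\le23\,m^{-2/(r-1)}.$$
*There is an absolute constant C such that, whenever $n\ge(Cr)^rm^8$, some population of taste dimension at most r satisfies*
$$\sqrt{P_{\rm adm}}\ge\tfrac1{34}\,m^{-2/(r-1)}.$$

On large catalogs, an admissible system thus needs $(\Theta(1)/\varepsilon)^{(r-1)/2}$ panelists to guarantee a small RMSE ε. The proof is in Appendix C.

### 4.2 Sharp Thresholds for Personalization

The obstruction also arises without adversarial design. In (5), let
$$q_j\sim N(0,1),\qquad v_j\sim N(0,I_r),\qquad a_u\sim N(0,I_r/r)$$
be independent, with arbitrary offsets $g_u$. Prices are now averaged over the catalog too.

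The normal equations show that the UC method predicts the panel average, shifted by the newcomer's mean deviation on the interview products. With r+1 interview products, its RMSE tends to 1 as $m,r\to\infty$. This is the non-personalized baseline.

THEOREM 4.2 (THRESHOLDS). *Let $r\to\infty$, with $m\ge r^2$ and $\sqrt{2(\log m)/r}\to\tau\in[0,\infty)$. Fix $\delta\in(0,1)$.*

*(a) If $n\ge(\log m)^{(1+\delta)r/2}$, then*
$$\sqrt{P_{\rm uc}}\to(1-\tau)_+,\qquad\sqrt{P_{\rm adm}}\to\frac{(1-\tau)_+}{\sqrt{1+\tau^2}}.$$

*(b) If $n\le(\log m)^{(1-\delta)r/2}$, then both prices tend to 0.*

The proof is in Appendix D. In case (a) with $m=e^{o(r)}$, both limits equal 1. No admissible rule then beats the UC method asymptotically, although an unconstrained rule has zero error. In case (b), or when $\tau\ge1$, an admissible unit-consistent rule has vanishing error, while the UC method's error still tends to 1.

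## 5 CONSIDERATIONS ON ASSESSING ADMISSIBLE SYSTEMS

### 5.1 Rankings in Place of Ratings

The authors of [1] caution against relying on RMSE. The same function ρ governs a purely ordinal assessment. Represent rankings as permutations of $(1/n,\dots,n/n)$. Their squared distance is then proportional to one minus their Spearman correlation.

COROLLARY 5.1. *For $n\ge3$, the worst-case expected squared distance from a newcomer's ranking to the nearest ranking in O is $\Theta(\rho(n,m+1))$.*

PROOF. Let y be the projection of $x_0$ onto K. It respects unanimous preferences strictly, so sorting it gives a ranking $y'\in O$. By the rearrangement inequality, $y'$ is a nearest ranking to y. Hence $\|y'-x_0\|\le2\|y-x_0\|$, and (1) applies.

For the lower bound, keep only $\lfloor n/3\rfloor$ vertices on each side in the proof of Theorem 3.6. Let every user rate the other products 1/2, and convert ratings to ranks. Strict preferences survive, and the two ends of an edge of $M_u$ differ by at least 1/3 for type u. The same argument applies with different constants. □

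### 5.2 Feedback

A deployed system influences who arrives next, so users need not be exchangeable. A guarantee remains available.

COROLLARY 5.2. *For every sequence $x_1,\dots,x_T\in[0,1]^n$,*
$$\sum_{u=2}^T\mathrm{dist}\big(x_u,K(x_1,\dots,x_{u-1})\big)^2\le4n.$$
*For some sequence, the sum is at least $ne^{-O(\sqrt{\log n})}$, even with O in place of K.*

PROOF. Define $D_u$ using earlier users only, and repeat (2) and (3). If $(j,l)\in M_u$ and $v>u$, then $D_v(j,l)\ge x_u(j)-x_u(l)>s-s'$, so $(j,l)\notin M_v$. The matchings are therefore disjoint and have at most $n^2$ edges in total.

For the lower bound, take $t=n$ in the construction for Theorem 3.6. List each type once, starting with a smallest matching, and sum (4). □

### 5.3 Complexity Considerations

Algorithm 1 computes pairwise margins and solves convex quadratic programs, so it runs in polynomial time. The linear running time sought in [1] is unlikely to be possible for any such projection.

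To see this, take two sets of binary vectors of length m, all ending in 0. A vector a of the first set becomes a product with ratings $2a$. A vector b of the second becomes a product with ratings $3\cdot\mathbf1-2b$. Let y be 1 on the first set and 0 on the second.

Margins within each set are nonnegative, and $\Delta(b,a)\ge-1$. The margin $\Delta(a,b)$ is negative if a and b are orthogonal, and equals 1 otherwise. Thus $y\in K$ exactly when there is no orthogonal pair. A map into K that fixes K therefore solves the Orthogonal Vectors problem. Running time $n^{2-\varepsilon}\mathrm{poly}(m)$ would refute the Strong Exponential Time Hypothesis [16].

## 6 DISCUSSION AND FUTURE WORK

The blackbox proposal of [1] can be carried out for tensors of every order, and the projection's worst-case loss for a panel is optimal up to a constant. The loss is not always small, however. Consensus ordering can exclude the correct answer by a wide margin even for noiseless low-rank ratings. Its ε-admissible relaxation in [1] lowers our RMSE lower bounds by at most ε.

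The results have three limits.

- Theorem 3.6 identifies the price with ρ but does not evaluate ρ. Sharpening Corollary 3.7 is equivalent to sharpening the bounds on Ruzsa–Szemerédi graphs.
- The barrier to personalization in the Gaussian model requires a very large catalog. Theorem 4.2(b) shows that this is necessary.
- We use the formal criterion of [1], which compares only products with identical sets of raters. It constrains little in very sparse data. Our lower bounds apply to every stronger criterion, but upper bounds for such criteria remain to be found.

## APPENDICES

### A PROOF OF THE STRUCTURE THEOREM

*(a)* In the envelope, a negative margin forces a strictly negative difference of predictions. Conversely, consider an admissible unit-consistent rule and distinct twins j and l. Add any $c>\Delta_k(j,l)$ to slice l. The margin becomes negative, so the two axioms give $y(\beta,j)<y(\beta,l)+c$. Now let c decrease to $\Delta_k(j,l)$.

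*(b)* The set $K_C$ is closed and convex, and it contains every known fiber. It is closed under adding constants and under coordinatewise minima and maxima. Let π be the projection onto it.

Such projections preserve order [17], by the following argument. Suppose $v\le v'$, and put $p=\pi v$, $p'=\pi v'$ and $f=(p-p')_+$. Both $p-f$ and $p'+f$ lie in $K_C$. The variational inequalities for projections give
$$\langle v-p,-f\rangle\le0,\qquad\langle v'-p',f\rangle\le0.$$
Adding them yields $\langle v'-v,f\rangle+\langle f,f\rangle\le0$, so $f=0$. Since π also commutes with adding constants,
$$v\le v'+c\mathbf1\quad\Longrightarrow\quad\pi v\le\pi v'+c\mathbf1.\tag{6}$$

Now take twins j and l in a mode $k'\ne k$. Their envelope constraints compare two absent mode-k fibers over the same class, in the form $v\le v'+\Delta_{k'}(j,l)\mathbf1$. By (6), $\Pi_k$ preserves these constraints whenever they hold. Each step of Algorithm 1 thus enforces one mode's constraints and preserves those already enforced. Points of the envelope are plainly fixed.

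Shifting a mode-k slice translates the affected mode-k fibers and their set $K_C$ by the same vector. Shifting a slice of another mode leaves $K_C$ unchanged and adds constants to some mode-k fibers. In both cases $\Pi_k$ commutes with the shift.

*(c)* Each $\Pi_k$ is nonexpansive. Hence $\|\Pi y-\Pi z\|\le\|y-z\|$, and
$$\|\Pi_k\cdots\Pi_1z-z\|\le\|\Pi_{k-1}\cdots\Pi_1z-z\|+\|\Pi_kz-z\|.$$
Induction on k finishes the proof. □

### B GAUSSIAN CATALOGS

In model (5), the offsets $g_u$ do not affect the distances to K and O, so we set them to zero. With $p=r+1$, $b_u=(1,a_u)$ and $w_j=(q_j,v_j)$, we have $x_u(j)=\langle b_u,w_j\rangle$.

A *coupling* for a catalog is a random pair $(J,G)$, where J is uniform on $\{1,\dots,n\}$ and G is standard Gaussian in $\mathbb R^p$.

LEMMA B.1 (REFLECTION). *Fix the users, the catalog, a coupling, and a unit vector θ. Put*
$$\eta^2=\mathbb E\max_{0\le u\le m}\langle b_u,w_J-G\rangle^2.$$

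*(i) $\mathrm{dist}(x_0,K)\ge\langle b_0,\theta\rangle-\max_{u\ge1}\langle b_u,\theta\rangle-2\eta$.*

*(ii) If $\langle b_0,\theta\rangle\ge\lambda>0$ and $\langle b_u,\theta\rangle\le-\kappa<0$ for all $u\ge1$, then*
$$\mathrm{dist}(x_0,O)\ge\lambda-\eta(1+\lambda/\kappa).$$

PROOF. Let $Z=\langle G,\theta\rangle$ and $G'=G-2Z\theta$. Since $G'$ is standard Gaussian, we can draw $J'$ so that $(J',G')$ has the same law as $(J,G)$. Put
$$\zeta=\max_u|\langle b_u,w_J-G\rangle|+\max_u|\langle b_u,w_{J'}-G'\rangle|.$$
For a prediction y, put $f=x_0-y$ and $F=|f(J)-f(J')|$. Then
$$\|\zeta\|_{L^2}\le2\eta,\qquad\|F\|_{L^2}\le2\|f\|.$$

Both F and ζ are symmetric in the two pairs. For pointwise inequalities we may therefore assume $G-G'=2|Z|\theta$. Then, for every u,
$$\big|x_u(J)-x_u(J')-2|Z|\langle b_u,\theta\rangle\big|\le\zeta.\tag{7}$$

For (i), let $\lambda=\langle b_0,\theta\rangle-\max_{u\ge1}\langle b_u,\theta\rangle$, which we may assume positive. If $y\in K$, then (7) gives $2\lambda|Z|\le F+2\zeta$.

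For (ii), let $y\in O$. If $2\kappa|Z|>\zeta$, every panelist prefers $J'$ to J. Then $y(J)\le y(J')$, and so $2\lambda|Z|\le F+\zeta$. Otherwise $2\lambda|Z|\le\lambda\zeta/\kappa$. In either case,
$$2\lambda|Z|\le F+(1+\lambda/\kappa)\zeta.$$

Taking $L^2$ norms and using $\|Z\|_{L^2}=1$ proves both claims. □

LEMMA B.2 (RANDOM CATALOGS). *Let $w_1,\dots,w_n$ be independent standard Gaussians in $\mathbb R^p$. Suppose $0<\varepsilon<1$ and $n\ge6^p\varepsilon^{-p-9}$. A coupling can be chosen for each catalog so that, averaged over the catalog, $w_J-G$ has a rotation-invariant law and*
$$\mathbb E|w_J-G|^2\le14\varepsilon^2p.$$

PROOF. Let $R^2=3p\,\varepsilon^{-2/p}$. A volume argument partitions the ball of radius R into cells of diameter at most $2\varepsilon\sqrt p$, whose number is
$$N\le\big(3R/(\varepsilon\sqrt p)\big)^p\le6^p\varepsilon^{-p-1}.$$
Within each cell, match as much empirical mass to Gaussian mass as possible. This costs at most $4\varepsilon^2p$. Match the remainder arbitrarily, using $|w-g|^2\le2|w|^2+2|g|^2$.

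By Cauchy–Schwarz, the expected unmatched mass inside the ball, summed over both measures, is at most $\sqrt{N/n}\le\varepsilon^4$. It contributes at most $2R^2\varepsilon^4\le6\varepsilon^2p$.

The mass outside the ball contributes at most
$$4\,\mathbb E|G|^{2p+2}/R^{2p}\le4p(3p)^p/R^{2p}=4\varepsilon^2p.$$

Finally, rotate the catalog by an independent uniform orthogonal matrix, apply this construction, and rotate back. The rotated catalog is independent of the rotation, which gives the invariance. □

### C PROOF OF THE RATE THEOREM

*Upper bound.* The set K contains the convex hull of the panel and is closed under adding constants. Take $t=m+1$ users with taste vectors $\xi_u$ in the r-dimensional unit ball. Let $d_u\le2$ be the distance from $\xi_u$ to the convex hull of the others. By exchangeability, it suffices to bound the mean of $d_u^2$.

When $d_u>0$, there is a unit vector $\nu_u$ with $\langle\xi_u-\xi_v,\nu_u\rangle\ge d_u$ for all $v\ne u$. Let $z_u=\xi_u+\lambda_u\nu_u$, with $\lambda_u\ge1$, lie on the sphere of radius 2. For two such users,
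$$\|z_u-z_v\|^2\ge2\langle\xi_u-\xi_v,\lambda_u\nu_u-\lambda_v\nu_v\rangle\ge2(d_u+d_v)\ge(\sqrt{d_u}+\sqrt{d_v})^2 .$$
The open caps of chordal radius $\sqrt{d_u}$ about the $z_u$ are therefore disjoint.

On the unit sphere in $\mathbb R^r$, a cap of chordal radius $s\le2$ has normalized measure at least $\frac12(s/2)^{r-1}$ [18]. Hence
$$\sum_u(d_u/16)^{(r-1)/2}\le2.$$
Since $(r-1)/2\ge2$, the power mean inequality gives
$$\Big(\frac1t\sum_ud_u^2\Big)^{1/2}\le16\,(2/t)^{2/(r-1)}\le23\,m^{-2/(r-1)}.$$

*Lower bound.* Put $\mu=m^{-2/(r-1)}$ and $\varepsilon=\mu/(128\sqrt p)$. The hypothesis on n allows us to apply Lemma B.2. Fix a catalog and a coupling with $\mathbb E|w_J-G|^2\le14\varepsilon^2p$.

Draw the $a_u$ uniformly from the unit sphere in $\mathbb R^r$. Then $|b_u|=\sqrt2$, so Lemma B.1 applies with $\eta\le\varepsilon\sqrt{28p}\le\mu/24$.

Let $h=\sqrt{1-\mu}$, so that $1-h\ge\mu/2$. We use the cap bound
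$$\Pr(\langle a_u,a_0\rangle>h)\le\tfrac12(1-h^2)^{(r-1)/2}=\frac1{2m}.$$
It follows by substituting $\sin\psi=\sqrt{1-h^2}\,\sin\chi$ in the cap integral $\int\sin^{r-2}\psi\,d\psi$. Thus, with probability at least 1/2, all panelists have $\langle a_u,a_0\rangle\le h$.

On this event, let θ be the unit vector in the direction $(-(1+h)/2,\ a_0)$. That direction vector has length at most $\sqrt2$, so
$$\langle b_0,\theta\rangle\ge\mu/6,\qquad\langle b_u,\theta\rangle\le-\mu/6\quad(u\ge1).$$
Lemma B.1(ii) gives $\mathrm{dist}(x_0,O)\ge\mu/12$.

The coupling shows that every taste vector $(\langle a_u,v_j\rangle)_j$ has root mean square at most $1+\varepsilon\sqrt{14p}\le2$. Halving all ratings therefore produces a population of taste dimension at most r, with
$$\sqrt{P_{\rm adm}}\ge\mu/(24\sqrt2)\ge\mu/34.\qquad\square$$

### D PROOF OF THE THRESHOLD THEOREM

Put $\hat a=a_0/|a_0|$. We have $|a_0|\to1$ in $L^2$. For $u\ge1$, the projections $\langle a_u,\hat a\rangle$ are independent $N(0,1/r)$ variables. For each fixed M, their M largest values all converge to τ in $L^2$.

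#### D.1 Upper bounds in (a)

If b is a convex combination of $b_1,\dots,b_m$, then $(\langle b,w_j\rangle)_j$ lies in K, and its nonnegative multiples lie in O. For any b depending only on the users, the mean squared error of this vector, averaged over the catalog, is $|b-b_0|^2$.

Let $\bar a$ be the average taste of the M panelists with the largest projections on $\hat a$. The selection is independent of the components orthogonal to $\hat a$, so
$$\limsup\mathbb E|\bar a-\tau\hat a|^2\le1/M.$$
The average taste $a^*$ of the whole panel tends to 0 in $L^2$.

For K, use $b=(1,\bar a)$ if $\tau\le1$, and $b=(1,\ \bar a/\tau+(1-1/\tau)a^*)$ if $\tau>1$. Letting $M\to\infty$ gives $\limsup P_{\rm uc}\le(1-\tau)_+^2$.

For O with $\tau<1$, use $\lambda(1,\bar a)$ with $\lambda=(1+\tau)/(1+\tau^2)$. The limiting squared error is
$$(1-\lambda)^2+(1-\lambda\tau)^2=\frac{(1-\tau)^2}{1+\tau^2}.$$
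For $\tau\ge1$, use $K\subseteq O$.

#### D.2 Lower bounds in (a)

We may assume $\tau<1$. Gaussian concentration gives $\max_u|b_u|\le4$ with probability tending to 1.

Put $\varepsilon=(\log m)^{-(1+\delta/2)/2}$. For large r, the hypothesis on n implies $n\ge6^p\varepsilon^{-p-9}$. Take the coupling of Lemma B.2, which is independent of the users.

For a uniform unit vector $\omega\in\mathbb R^p$ and fixed vectors of norm at most 4, the sub-Gaussian maximal inequality gives
$$\mathbb E\max_u\langle b_u,\omega\rangle^2=O\big((\log m)/p\big).$$
By rotation invariance, the expectation of $\eta^2$ over the catalog is $O(\varepsilon^2\log m)=o(1)$ for such users. Hence $\eta\to0$ in probability.

Lemma B.1(i), with $\theta=(0,\hat a)$, gives
$$\mathrm{dist}(x_0,K)\ge1-\tau-o_P(1).$$
Next fix $0<s<1-\tau$, and let θ be the unit vector in the direction $(-\tau-s,\ \hat a)$. Its inner products with the panelists are negative and bounded away from zero with probability tending to 1. Lemma B.1(ii) gives
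$$\mathrm{dist}(x_0,O)\ge\frac{1-\tau-s}{\sqrt{1+(\tau+s)^2}}-o_P(1).$$
Taking expectations of squares, and then letting $s\to0$, proves (a).

#### D.3 Proof of (b)

It suffices to treat $P_{\rm uc}$. Let $H(v)=\max_{u\ge1}\langle a_u,v\rangle$. After subtracting the offsets $q_j$, the set K becomes
$$K'=\{f:\ f_j-f_l\le H(v_j-v_l)\text{ for all }j,l\},$$
and the target becomes $z_j=\langle a_0,v_j\rangle$. The vector $z'_j=\langle a_1,v_j\rangle$ lies in $K'$.

Fix $T\ge1$. We first show that
$$n\,\Pr\big(H(v_1-v_2)\le2T\big)\to0.\tag{8}$$
Let $V=v_1-v_2$ and $s=4T/\sqrt{\log m}$. Bounding the Gaussian density by its maximum gives $\Pr(|V|\le s\sqrt r)\le(2s)^r$.

Conditionally on any V with $|V|>s\sqrt r$, the variables $\langle a_u,V\rangle$ are independent centered Gaussians of variance at least $s^2$. For large m, each exceeds 2T with probability at least $m^{-1/4}$. The left side of (8) is therefore at most
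$$\big(8T(\log m)^{-\delta/2}\big)^r+n\exp(-m^{3/4}).$$
Both terms vanish, the second because $\log n\le r\log\log m\le\sqrt m\,\log\log m$.

Call j *good* if $|z_j|\le T$, $|z'_j|\le T$, and $H(v_j-v_l)>2T$ for every $l\ne j$. Define
$$f_j=\min_{l\text{ good}}\big(z_l+H(v_j-v_l)\big),$$
with $f=z'$ if no product is good. Subadditivity of H gives $f\in K'$, and $f_j=z_j$ for every good j.

The set $K'$ is closed under minima, maxima, and adding constants. It therefore contains
$$y=\max\big(z'-2T,\ \min(f,\ z'+2T)\big).$$
This vector equals z on good products, and $|y_j-z_j|\le|z_j|+|z'_j|+2T$ on all products.

The eighth moments of $z_j$ and $z'_j$ are bounded uniformly in r. Together with (8), this shows that a given product fails to be good with probability $O(T^{-8})+o(1)$. Cauchy–Schwarz now gives
$$\limsup P_{\rm uc}=O(T^2)\cdot O(T^{-4}).$$
Letting $T\to\infty$ completes the proof. □
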